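# Strong Coresets for Subspace Approximation from a Second Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong coreset for a set of $n$ points in $\mathbb{R}^d$ is a small weighted set that preserves the sum of distances to every $j$-dimensional subspace within a factor of $1\pm\epsilon$. Feldman, Monemizadeh, Sohler and Woodruff constructed one of size $O(dj^{O(j^2)}\epsilon^{-2}\log n)$. We give a short proof of their theorem in a stronger form:

- The coreset has $O(j^2\epsilon^{-2}\log(2/\delta))$ points, where $\delta$ is the failure probability. They are input points with positive weights, and they can be found in time nearly linear in $ndj$.
- All subspaces are handled by one second moment bound. The proof uses no nets, VC dimension, chaining, subspace embedding theorem or approximate solution. Beyond linear algebra and elementary probability, it quotes only the bounded differences inequality.

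## 1 Introduction

Fitting a low-dimensional subspace is a common first step in the analysis of a large point set. When the data contain outliers, it is natural to measure the fit by the sum of the Euclidean distances rather than the sum of their squares. This objective is hard to optimize, so one would like to shrink the input first. A *strong coreset* does so while preserving the cost of every subspace. Coresets of separately stored parts of the data can therefore be merged.

The main theorem of Feldman, Monemizadeh, Sohler and Woodruff [6, Theorem 4.1] gave the first strong coreset for this problem with size polynomial in the dimension. For $d\le n$, their construction returns $O(dj^{O(j^2)}\epsilon^{-2}\log n)$ weighted points, which form a strong $\epsilon$-coreset with probability at least $1-\delta-1/n^2$. It projects the input recursively onto approximately optimal subspaces and corrects each projection with samples of positive and negative weight. The analysis then rounds every query subspace to a grid. Here we obtain the same guarantee from a different construction that is easier to analyze.

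**Results and relation to previous work.**

- We show that $O(j^2\epsilon^{-2}\log(2/\delta))$ independent samples from an explicit distribution form a strong $\epsilon$-coreset with probability at least $1-\delta$ (Theorem 4.1). Taking $\delta=1/n^2$ gives size $O(j^2\epsilon^{-2}\log n)$, which implies the size and probability bounds of [6].

- Two later approaches also give size polynomial in $d$, and each rests on a substantial general theorem. The first combines sensitivity bounds with the sampling theory of range spaces [5, 15]. The second embeds $\ell_2$ into $\ell_1$ by a Gaussian map, as in [14], and applies the $\ell_1$ subspace embedding theorem for Lewis weights [4]. The second is the shortest earlier route we know. Written out in full, it needs the existence of Lewis weights, symmetrization and contraction for high moments, an auxiliary matrix with small Lewis weights, and a tail bound over all rows of that matrix. We use symmetrization and contraction only for the second moment, and then compute a variance.

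- Sizes independent of $n$ and $d$ were obtained by Sohler and Woodruff [14], who append a coordinate to the points, and for subsets of the input by Huang and Vishnoi [8]. Woodruff and Yasuda [17] reached $\tilde O(j\epsilon^{-4})$, and Lin, Mirrokni and Woodruff [12] reached the nearly optimal $\tilde O(j\epsilon^{-2})$. These last two proofs use chaining and entropy estimates. Our bound has an extra factor of $j$ compared with [12], but no logarithmic factors in $j$ or $1/\epsilon$.

- The sampling distribution can be computed deterministically in $O(ndj\log\log n)$ time (Theorem 5.1). This is within the time bound of [6, Theorem 3.1] for the parameters used in their coreset theorem.

**Techniques.** The distance from $p$ to a $j$-subspace is $\|Rp\|$ for an orthogonal projector $R$. This matrix has rank $d-j$, but it differs from the identity by only $\sqrt j$ in Frobenius norm. In Section 2 we change coordinates so that every query becomes a matrix $\lambda I+X$, where both $\lambda$ and $\|X\|_F$ are at most a constant times the cost of the query.

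In Section 3 we show that sampling works for all such matrices at once. For a Gaussian vector $g$, the norm $\|(\lambda I+X)b\|$ is proportional to the mean of $|\lambda\langle g,b\rangle+\langle X^Tg,b\rangle|$. We treat $\langle g,b\rangle$ as one more coordinate of the *point* $b$. The query is then the vector $(\lambda,X^Tg)$, whose mean squared length $\lambda^2+\|X\|_F^2$ has no factor of $d$.

We have not seen this step elsewhere. The other ingredients are known. The iteration in Section 2 is the Lewis weight iteration of Cohen and Peng [4], with the ridge term and trace bound of Cohen, Musco and Musco [3]. One-sided and regularized Lewis weights appear in [9], and the first half of Lemma 2.2 is a ridge version of a standard estimate, see [12, Lemma 2.12]. The closest construction is that of Woodruff and Yasuda [17]. They sample by roots of ridge leverage scores for $O(\log\log n)$ rounds, and also reduce to linear forms by a Gaussian embedding. Our rounds only reweight the points, and we sample once. Lemma 3.1 is the classical Rademacher bound for linear classes [2, 10], used for dimension-free coresets in [1]. We include a proof, written with a quadratic offset as in [11].

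### 1.1 Preliminaries

A *$j$-subspace* is a linear subspace of $\mathbb{R}^d$ of dimension $j$. For a subspace $C$, let $R_C$ be the orthogonal projector onto $C^\perp$, so that $\mathrm{dist}(p,C)=\|R_Cp\|$. For a multiset $Q$ with weights $w$, let $\mathrm{cost}(Q,C)=\sum_{q\in Q}w(q)\|R_Cq\|$. Input points have weight one.

**Definition 1.1 (Coreset).** A weighted multiset $Q$ is a *strong $\epsilon$-coreset* of $P$ for $j$-subspaces if every $j$-subspace $C$ satisfies
$$|\mathrm{cost}(Q,C)-\mathrm{cost}(P,C)|\le\epsilon\cdot\mathrm{cost}(P,C).$$

We discard input points at the origin and assume that some point remains. If $j=0$ there is only one query, and one suitably weighted point is an exact coreset. So we assume $1\le j\le d$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Recall that inversion reverses this order on positive definite matrices. If $H\succeq0$ has eigenvalues $h_1\ge\dots\ge h_d$, then, as in principal component analysis,
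$$\min_{\dim C=j}\mathrm{tr}(R_CHR_C)=h_{j+1}+\dots+h_d. \tag{1.1}$$
A standard Gaussian vector $g\in\mathbb{R}^d$ satisfies, for every vector $v$ and matrix $X$,
$$\mathbf{E}|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|,\qquad \mathbf{E}\|X^Tg\|^2=\|X\|_F^2. \tag{1.2}$$
Finally, let $F$ be a function of $m$ independent random variables that changes by at most $c$ when any one of them is changed. The bounded differences inequality [13] states that for $s>0$,
$$\mathbf{Pr}[F>\mathbf{E}F+s]\le\exp\bigl(-2s^2/(mc^2)\bigr). \tag{1.3}$$

## 2 Sampling Scores for Subspace Approximation

In this section we give each point a score, which will determine its sampling probability. For scores $u:P\to(0,\infty)$, define $\lambda_u\ge0$ and two positive semidefinite matrices by
$$H_u=\sum_{p\in P}\frac{pp^T}{u(p)},\qquad \lambda_u^2=\frac1j\min_{\dim C=j}\mathrm{tr}(R_CH_uR_C),\qquad M_u=(H_u+\lambda_u^2I)^{1/2}.$$
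If $P$ lies in a $j$-subspace, then $\lambda_u=0$ and the range of $M_u$ is the span of $P$. Otherwise the range is $\mathbb{R}^d$. In both cases it contains $P$ and does not depend on $u$. All inverses are taken on this range.

Let $(Tu)(p)=\|M_u^{-1}p\|$, which is positive. We call $u$ *admissible* if $Tu\le u$ pointwise, and we write $|u|=\sum_{p\in P}u(p)$.

> **SCORES** $(P,j)$
>
> 1. $u(p)\leftarrow1$ for every $p\in P$.
> 2. **While** $|u|>4j$ **do** $u\leftarrow Tu$.
> 3. **Return** $u$.

**Analysis of Algorithm SCORES.** We first check that the loop ends.

**Lemma 2.1.** *After $O(\log\log n)$ rounds, SCORES returns admissible scores $u$ with $|u|\le4j$.*

*Proof.* The scores $u\equiv1$ are admissible, because $pp^T\preceq M_u^2$ implies $\|M_u^{-1}p\|\le1$. The map $T$ is monotone: if $v\le u$, then $H_v\succeq H_u$ and $\lambda_v\ge\lambda_u$, so $M_v^{-2}\preceq M_u^{-2}$ and $Tv\le Tu$. Hence $Tu\le u$ implies $T(Tu)\le Tu$, and every round preserves admissibility.

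Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H_u$. Then
$$\sum_{p\in P}\frac{(Tu)(p)^2}{u(p)}=\mathrm{tr}(M_u^{-2}H_u)=\sum_{k:\,h_k>0}\frac{h_k}{h_k+\lambda_u^2}\le2j.$$
Indeed, each term with $k\le j$ is at most one, and the others sum to at most $j$ because $\sum_{k>j}h_k=j\lambda_u^2$ by (1.1). The Cauchy–Schwarz inequality now gives
$$|Tu|\le\sqrt{2j\,|u|}. \tag{2.4}$$
After $r$ rounds we therefore have $|u|/(2j)\le n^{2^{-r}}$, which is at most $2$ once $r\ge\log_2\log_2n$. □

Next we show that, in the coordinates given by $M_u$, every query is close to a multiple of the identity.

**Lemma 2.2.** *Let $u$ be admissible and let $C$ be a $j$-subspace. Then*
$$\lambda_u^2+\|R_CM_u-\lambda_uI\|_F^2\le6\cdot\mathrm{cost}(P,C)^2.$$

*Proof.* We drop the subscripts and put $t=\sqrt{\mathrm{tr}(RHR)}$. By definition, $\lambda^2\le j\lambda^2\le t^2$. Hence $\|RM\|^2=\|RHR+\lambda^2R\|\le2t^2$. By admissibility, $\|Rp\|\le\|RM\|\,\|M^{-1}p\|\le\sqrt2\,t\,u(p)$ for every $p\in P$. It follows that
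$$t^2=\sum_{p\in P}\frac{\|Rp\|^2}{u(p)}\le\sqrt2\,t\sum_{p\in P}\|Rp\|,$$
and so $t^2\le2\cdot\mathrm{cost}(P,C)^2$.

Now write $RM-\lambda I=R(M-\lambda I)-\lambda(I-R)$. The columns of the first term lie in $C^\perp$, and those of the second lie in $C$. Also $(M-\lambda I)^2\preceq H$, since $0\le\sqrt{h+\lambda^2}-\lambda\le\sqrt h$ for every $h\ge0$. Therefore
$$\lambda^2+\|RM-\lambda I\|_F^2=\lambda^2+\mathrm{tr}\bigl(R(M-\lambda I)^2R\bigr)+j\lambda^2\le3t^2.\qquad\square$$

## 3 From Linear Forms to Euclidean Norms

In this section we show that one sample estimates $\mathbf{E}\|Ab\|$ for all matrices $A$ of the kind produced by Lemma 2.2. We begin with linear forms.

**Lemma 3.1.** *Let $y$ be a random vector with finite support, and let $y_1,\dots,y_m$ be independent copies of it. Put*
$$\Delta(x)=\frac1m\sum_{i=1}^m|\langle y_i,x\rangle|-\mathbf{E}|\langle y,x\rangle|,\qquad Z=\max_{\|x\|\le1}|\Delta(x)|.$$
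*Then $\mathbf{E}Z^2\le8\,\mathbf{E}\|y\|^2/m$.*

*Proof.* Let $Z_\pm=\max_{\|x\|\le1}(\pm\Delta(x))\ge0$, so that $Z^2\le Z_+^2+Z_-^2$. Since $\Delta(rx)=r\Delta(x)$ for $r\ge0$,
$$Z_\pm^2=\max_{r\ge0}\,(2rZ_\pm-r^2)=\sup_x\bigl(\pm2\Delta(x)-\|x\|^2\bigr).$$
Let $y_1',\dots,y_m'$ be further independent copies of $y$. Write $\mathbf{E}|\langle y,x\rangle|$ as the expectation of $\frac1m\sum_i|\langle y_i',x\rangle|$, and move this expectation outside the supremum. Exchanging $y_i$ and $y_i'$ preserves the joint distribution, so we may insert independent uniform signs $\sigma_i$. This gives
$$\begin{aligned}
\mathbf{E}Z_\pm^2&\le\mathbf{E}\sup_x\Bigl(\frac2m\sum_i\sigma_i\bigl(|\langle y_i,x\rangle|-|\langle y_i',x\rangle|\bigr)-\|x\|^2\Bigr)\\
&\le\mathbf{E}\sup_x\Bigl(\frac4m\sum_i\sigma_i|\langle y_i,x\rangle|-\|x\|^2\Bigr).
\end{aligned}$$
The second step splits the supremum into two identically distributed ones, each with half of $\|x\|^2$.

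We now remove the absolute values. Any real functions $f,h$ on a common domain satisfy
$$\sup(f+|h|)+\sup(f-|h|)\le\sup_{x,x'}\bigl(f(x)+f(x')+|h(x)-h(x')|\bigr)=\sup(f+h)+\sup(f-h).$$
Apply this for $i=1,\dots,m$ in turn. Each time, condition on everything except $\sigma_i$, take $h(x)=\frac4m\langle y_i,x\rangle$, and let $f$ collect the other terms. We obtain
$$\mathbf{E}Z_\pm^2\le\mathbf{E}\sup_x\Bigl(\frac4m\Bigl\langle\sum_i\sigma_iy_i,\,x\Bigr\rangle-\|x\|^2\Bigr)=\frac4{m^2}\,\mathbf{E}\Bigl\|\sum_i\sigma_iy_i\Bigr\|^2=\frac4m\,\mathbf{E}\|y\|^2.\qquad\square$$

**Lemma 3.2.** *Let $b$ be a random vector with finite support in the unit ball of $\mathbb{R}^d$, let $b_1,\dots,b_m$ be independent copies of it, and let $0<\delta<1$. For a $d\times d$ matrix $A$, put*
$$D(A)=\frac1m\sum_{i=1}^m\|Ab_i\|-\mathbf{E}\|Ab\|.$$
*With probability at least $1-\delta$, all $\lambda\in\mathbb{R}$ and all $d\times d$ matrices $X$ satisfy*
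$$|D(\lambda I+X)|\le\frac{6+\sqrt{\ln(1/\delta)}}{\sqrt m}\cdot\sqrt{\lambda^2+\|X\|_F^2}.$$

*Proof.* By homogeneity it suffices to bound
$$F=\max\bigl\{|D(\lambda I+X)|:\ \lambda^2+\|X\|_F^2\le1\bigr\}.$$
For each fixed $g\in\mathbb{R}^d$, let $\Delta_g$ and $Z_g$ be the quantities of Lemma 3.1 for the vector $y=(\langle g,b\rangle,\,b)\in\mathbb{R}^{d+1}$ and its copies $y_i=(\langle g,b_i\rangle,\,b_i)$. Given $\lambda$ and $X$, put $x_g=(\lambda,\,X^Tg)$. Then
$$\langle g,(\lambda I+X)b\rangle=\langle y,x_g\rangle.$$
Fix the sample and let $g$ be a standard Gaussian vector. By (1.2) and the Cauchy–Schwarz inequality,
$$\sqrt{2/\pi}\,|D(\lambda I+X)|=\bigl|\mathbf{E}_g\Delta_g(x_g)\bigr|\le\mathbf{E}_g\bigl[Z_g\|x_g\|\bigr]\le\sqrt{\mathbf{E}_gZ_g^2}\cdot\sqrt{\lambda^2+\|X\|_F^2}.$$
Since $Z_g$ does not depend on $\lambda$ or $X$, every sample satisfies $F^2\le\frac\pi2\mathbf{E}_gZ_g^2$. Now average over the sample, exchange the two expectations, and apply Lemma 3.1 for each $g$:
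$$\mathbf{E}F^2\le\frac{4\pi}m\,\mathbf{E}_b\mathbf{E}_g\bigl[\langle g,b\rangle^2+\|b\|^2\bigr]\le\frac{8\pi}m.$$
In particular, $\mathbf{E}F\le6/\sqrt m$.

If $\lambda^2+\|X\|_F^2\le1$, then $0\le\|(\lambda I+X)b_i\|\le|\lambda|+\|X\|_F\le\sqrt2$. So changing one $b_i$ changes $F$ by at most $\sqrt2/m$. By (1.3), $\mathbf{Pr}[F>\mathbf{E}F+s]\le e^{-ms^2}$. Taking $s=\sqrt{\ln(1/\delta)/m}$ completes the proof. □

## 4 Coresets

The coreset is an importance sample drawn according to the scores.

> **CORESET** $(P,j,\delta,\epsilon)$
>
> 1. $u\leftarrow$ SCORES$(P,j)$.
> 2. $m\leftarrow\bigl\lceil6\,|u|^2\bigl(6+\sqrt{\ln(1/\delta)}\bigr)^2/\epsilon^2\bigr\rceil$.
> 3. Draw $s_1,\dots,s_m$ independently from $P$, choosing $p$ with probability $u(p)/|u|$.
> 4. **Return** $Q=\{s_1,\dots,s_m\}$ with weights $w(s_i)=|u|/(m\cdot u(s_i))$.

**Theorem 4.1.** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, let $1\le j\le d$, and let $0<\epsilon,\delta<1$. Algorithm CORESET returns*
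$$O\bigl(j^2\epsilon^{-2}\log(2/\delta)\bigr)$$
*points of $P$ with positive weights. With probability at least $1-\delta$, they form a strong $\epsilon$-coreset of $P$ for $j$-subspaces.*

*Proof.* By Lemma 2.1, $u$ is admissible and $|u|\le4j$. This gives the size bound.

Let $p$ be drawn as in Step 3. Put $b=M_u^{-1}p/u(p)$ and $b_i=M_u^{-1}s_i/u(s_i)$. By admissibility, $\|b\|\le1$. So the conclusion of Lemma 3.2 holds with probability at least $1-\delta$, and we assume that it does.

Let $C$ be any $j$-subspace. Since $\|R_CM_ub\|=\mathrm{dist}(p,C)/u(p)$, we have
$$\mathrm{cost}(Q,C)-\mathrm{cost}(P,C)=|u|\cdot D(R_CM_u).$$
Take $\lambda=\lambda_u$ and $X=R_CM_u-\lambda_uI$ in Lemma 3.2. By Lemma 2.2 and the choice of $m$,
$$|\mathrm{cost}(Q,C)-\mathrm{cost}(P,C)|\le|u|\cdot\frac{6+\sqrt{\ln(1/\delta)}}{\sqrt m}\cdot\sqrt6\,\mathrm{cost}(P,C)\le\epsilon\cdot\mathrm{cost}(P,C).\qquad\square$$

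## 5 Computing the Scores in Nearly Linear Time

This section concerns only the running time and is not needed for Theorem 4.1. As in [6], we count real arithmetic operations and charge $O(nd\min\{n,d\})$ for the singular value decomposition of an $n\times d$ matrix. Each round of SCORES needs one such decomposition, and the $m$ sample indices can be drawn in $O(n+m)$ time [16]. We can make the rounds faster by using a sketch.

**Theorem 5.1.** *Admissible scores with $|u|\le16j$ can be computed deterministically in $O(ndj\log\log n)$ time. With these scores, Theorem 4.1 still holds and CORESET runs in $O(ndj\log\log n+m)$ time.*

*Proof.* Suppose that, given admissible $u$, we can find $v$ with $Tu\le v\le2Tu$. Put $u'=\min\{u,v\}$. Then $Tu'\le Tu\le u'$, so $u'$ is admissible. By (2.4), $|u'|\le\sqrt{8j|u|}$. Starting from $u\equiv1$, we thus reach $|u|\le16j$ in $O(\log\log n)$ rounds. The proof of Theorem 4.1 used only admissibility and $|u|=O(j)$.

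It remains to find $v$ in $O(ndj)$ time. We may assume $n>16j$. Given an $n\times d$ matrix $A$, the deterministic Frequent Directions algorithm [7] computes in $O(ndj)$ time a $2j\times d$ matrix $B$ with
$$0\preceq A^TA-B^TB\preceq\frac{\|A-A_j\|_F^2}{j}\,I,$$
where $A_j$ is a best rank-$j$ approximation of $A$. Apply it to the rows $p^T/\sqrt{u(p)}$. We get $H_u-\lambda_u^2I\preceq B^TB\preceq H_u$.

Let $\tau$ be the sum of the $j$ largest eigenvalues of $B^TB$, and put $\mu=(\mathrm{tr}\,H_u-\tau)/j$. Comparing eigenvalues gives $\lambda_u^2\le\mu\le2\lambda_u^2$. Hence $N=B^TB+\mu I$ satisfies $\frac12M_u^2\preceq N\preceq2M_u^2$, and $v(p)=(2p^TN^{-1}p)^{1/2}$ satisfies $Tu\le v\le2Tu$.

Computing $\mathrm{tr}\,H_u$ takes $O(nd)$ time, and the singular value decomposition of $B$ takes $O(dj^2)$ time. After that, each value $v(p)$ takes $O(dj)$ time. □
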